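# A Direct Proof of the Guarantees of Approximate Bilinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate bilinear programming, due to Petrik and Zilberstein, computes a value function that minimizes the Bellman residual and comes with an a priori bound on the policy loss. The original proof of this guarantee passes through several auxiliary linear programs, duality, and an exchange argument on policies. We replace these by one averaging inequality and one explicit feasible point. The proof gives the full theorem with the same constants, and the loss bound holds for every optimal solution, greedy or not. We also shorten the proof that minimizing the residual is NP-complete, and settle a weighted case that the original argument left unfinished.

## 1. Motivation

A large Markov decision process is commonly handled by choosing a value function from a restricted set and acting greedily. The Bellman residual bounds the loss of the resulting policy (Williams and Baird, 1994), so it is natural to make the residual as small as possible. Its norm, however, is not a convex function of the value function.

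Petrik and Zilberstein (2010) expressed this minimization as an *approximate bilinear program* (ABP). Their main result, Theorem 13, says that the robust ABP attains the least $L_\infty$ residual among representable functions satisfying $v\ge Lv$. It also says that this restriction costs at most a factor of two, and that the program yields a greedy policy with a corresponding loss bound. Their proof studies three partial minimizations of the program and then compares two further linear programs.

Our aim is to show that none of these subproblems has to be solved. Averaging the constraints at a single state proves that the objective bounds both the residual and the policy loss. In the other direction, a formula turns every representable value function into a feasible point whose bilinear term is zero. The theorem follows by putting the two facts side by side.

Sections 2 and 3 fix the setting. Section 4 contains the entire proof of the main theorem. Section 5 compares it with earlier work and states the companion complexity result. That result is proved in the appendix and is not used elsewhere.

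## 2. Framework and Notation

This section recalls the standard facts about Markov decision processes that we need.

**Definition 1.** A *Markov decision process* (MDP) consists of finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $P(s,a,s')$, rewards $r(s,a)$, an initial distribution $\alpha$, and a discount factor $0<\gamma<1$. A *policy* is a vector $\pi\ge\mathbf 0$ with $\sum_a\pi(s,a)=1$ for every $s$. We abbreviate these equations as $B\pi=\mathbf 1$.

Let $P_\pi$ and $r_\pi$ be the transition matrix and reward vector of $\pi$. The Bellman operators are
$$L_\pi v=r_\pi+\gamma P_\pi v,\qquad Lv=\max_\pi L_\pi v,$$
with the maximum taken in each state. The value function $v_\pi$ solves $v_\pi=L_\pi v_\pi$. We use two textbook facts (Puterman, 2005, Chapter 6):

- There is a policy $\pi^*$ whose value function $v^*$ satisfies $v^*=Lv^*$ and $v^*\ge v_\pi$ for all $\pi$.
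- $\|Lv-Lw\|_\infty\le\gamma\|v-w\|_\infty$ for all $v$ and $w$.

Since $v-L_\pi v=(I-\gamma P_\pi)(v-v_\pi)$, we have
$$v-v_\pi=\sum_{t\ge0}\gamma^tP_\pi^t\,(v-L_\pi v).\tag{1}$$

**Definition 2.** The *slack* and the *Bellman residual* of $v\in\mathbb R^{\mathcal S}$ are
$$g_v(s,a)=v(s)-r(s,a)-\gamma\sum_{s'}P(s,a,s')v(s'),\qquad e_v=v-Lv.$$
The set of *transitive-feasible* value functions is $\mathcal K=\{v: e_v\ge\mathbf 0\}$.

The slack is affine in $v$; Petrik and Zilberstein write it as $Av-b$. By definition,
$$e_v(s)=\min_a g_v(s,a),\qquad (v-L_\pi v)(s)=\sum_a\pi(s,a)\,g_v(s,a).\tag{2}$$
Thus $v\in\mathcal K$ exactly when $g_v\ge\mathbf 0$. A policy is *greedy* for $v$ if in each state it uses only actions of least slack, or equivalently if $L_\pi v=Lv$. A deterministic greedy policy always exists.

## 3. Value Function Approximation

This section describes the set from which the value function is chosen. We fix a convex polyhedron $\mathcal M\subseteq\mathbb R^{\mathcal S}$, such as the linear span of given features, and call its elements *representable*. The only hypothesis is the one in the original theorem.

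**Assumption 3.** $k\mathbf 1\in\mathcal M$ for every $k\in\mathbb R$.

Under this assumption $\mathcal M$ is closed under adding constants. Indeed, if $\mathcal M=\{v:Dv\le q\}$, then $kD\mathbf 1\le q$ for all real $k$, so $D\mathbf 1=\mathbf 0$. Adding $k\mathbf 1$ to $v$ raises every slack and every residual by $(1-\gamma)k$, and therefore preserves the greedy policies.

The *robust loss* of a policy $\pi$ is $\|v^*-v_\pi\|_\infty$. Its *expected loss* is $\|v^*-v_\pi\|_{1,\alpha}$, where $\|x\|_{1,c}=\sum_s c(s)|x(s)|$ for weights $c\ge\mathbf 0$.

## 4. Bilinear Program Formulations

This section proves the main theorem and then applies the same two lemmas to the expected loss.

### 4.1 Robust Policy Loss

The robust program has a policy $\pi$, a value function $v$, a vector $\lambda$ indexed by state-action pairs, and a scalar $\lambda'$ as its variables:
$$
\begin{aligned}
\min_{\pi\,\mid\,v,\lambda,\lambda'}\quad & f=\pi^{\mathsf T}\lambda+\lambda'\\
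\text{s.t.}\quad & B\pi=\mathbf 1,\quad \pi\ge\mathbf 0,\\
& \mathbf 0\le g_v\le\lambda+\lambda'\mathbf 1,\quad \lambda\ge\mathbf 0,\quad\lambda'\ge0,\quad v\in\mathcal M .
\end{aligned}\tag{ABP}
$$

**Theorem 4** (Petrik and Zilberstein, 2010, Theorem 13, slightly strengthened). *Under Assumption 3, (ABP) has an optimal solution. Every optimal solution $(\tilde\pi,\tilde v,\tilde\lambda,\tilde\lambda')$ satisfies*
$$
\begin{aligned}
\tilde\pi^{\mathsf T}\tilde\lambda+\tilde\lambda'=\|\tilde v-L\tilde v\|_\infty
&=\min_{v\in\mathcal K\cap\mathcal M}\|v-Lv\|_\infty\\
&=2\min_{v\in\mathcal M}\|v-Lv\|_\infty\\
&\le2(1+\gamma)\min_{v\in\mathcal M}\|v-v^*\|_\infty
\end{aligned}\tag{3}
$$
*and*
$$\|v^*-v_{\tilde\pi}\|_\infty\le\frac2{1-\gamma}\min_{v\in\mathcal M}\|v-Lv\|_\infty.\tag{4}$$
*Moreover, every policy greedy for $\tilde v$ occurs together with $\tilde v$ in an optimal solution, and hence obeys (4).*

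The original statement has inequalities in place of the second and third equalities of (3), and asserts (4) for some greedy optimal policy.

The proof rests on two lemmas. The first says what the objective value of a feasible point guarantees.

**Lemma 5.** *If $(\pi,v,\lambda,\lambda')$ is feasible with objective value $f$, then*
$$\|e_v\|_\infty\le f\qquad\text{and}\qquad v_\pi\le v^*\le v\le v_\pi+\frac f{1-\gamma}\mathbf 1 .$$

*Proof.* In each state $s$, average the constraints with the weights $\pi(s,\cdot)$:
$$0\le\min_a g_v(s,a)\le\sum_a\pi(s,a)g_v(s,a)\le\sum_a\pi(s,a)\lambda(s,a)+\lambda'\le f.$$
The last step holds because the other states contribute nonnegative terms to $\pi^{\mathsf T}\lambda$. By (2), the chain reads $\mathbf 0\le e_v\le v-L_\pi v\le f\mathbf 1$. This gives the first claim, and (1) gives $v-v_\pi\le f\mathbf 1/(1-\gamma)$. Finally, $v-L_{\pi^*}v\ge e_v\ge\mathbf 0$, so (1) applied to $\pi^*$ gives $v\ge v^*$. ∎

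The second lemma supplies feasible points. It splits each slack into the residual of the state, which is covered by $\lambda'$, and the excess of the action over a greedy one, which is covered by $\lambda$. A greedy policy pays nothing for the excess.

**Lemma 6.** *Suppose Assumption 3 holds. Let $w\in\mathcal M$ have all its residuals in an interval $[l,h]$, and let $\pi$ be greedy for $w$. Then $\pi$ and*
$$v=w-\frac l{1-\gamma}\mathbf 1,\qquad\lambda(s,a)=g_v(s,a)-e_v(s),\qquad\lambda'=h-l$$
*form a feasible point with objective value $h-l$.*

*Proof.* We have $v\in\mathcal M$, and $e_v=e_w-l\mathbf 1$ has its entries in $[0,\lambda']$. By (2), $\lambda\ge\mathbf 0$. Hence $g_v(s,a)=\lambda(s,a)+e_v(s)$ lies between $0$ and $\lambda(s,a)+\lambda'$, which proves feasibility. The policy $\pi$ is also greedy for $v$, so $\lambda$ vanishes wherever $\pi$ is positive, and $\pi^{\mathsf T}\lambda=0$. ∎

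*Proof of Theorem 4.* The program is feasible by Lemma 6. The objective is linear in $\pi$, so deterministic policies suffice to reach its infimum. Each of these finitely many policies leaves a feasible linear program bounded below by zero. Thus an optimal solution exists. Fix any one, and let $\tilde f$ be its objective value.

For $w\in\mathcal K\cap\mathcal M$, Lemma 5 and Lemma 6 with the interval $[0,\|e_w\|_\infty]$ give
$$\|e_{\tilde v}\|_\infty\le\tilde f\le\|e_w\|_\infty .$$
Since $w=\tilde v$ is allowed, this proves the first line of (3). For that choice, the point in Lemma 6 has $v=\tilde v$ and is optimal, which proves the claim about greedy policies.

For any $w\in\mathcal M$, the interval $[-\|e_w\|_\infty,\|e_w\|_\infty]$ gives $\tilde f\le2\|e_w\|_\infty$. Equality holds for $w=\tilde v-\frac{\tilde f}{2(1-\gamma)}\mathbf 1$, whose residuals lie in $[-\tilde f/2,\tilde f/2]$. This is the second line of (3). The third follows from
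$$\|w-Lw\|_\infty\le\|w-v^*\|_\infty+\|Lv^*-Lw\|_\infty\le(1+\gamma)\|w-v^*\|_\infty .$$
Finally, Lemma 5 gives $\|v^*-v_{\tilde\pi}\|_\infty\le\tilde f/(1-\gamma)$, which is (4). ∎

### 4.2 Expected Policy Loss

For the expected loss, Petrik and Zilberstein keep the constraints of (ABP) and minimize a positive multiple of $F=f/(1-\gamma)-\alpha^{\mathsf T}v$. Define
$$J(w)=\frac{\|w-Lw\|_\infty}{1-\gamma}-\alpha^{\mathsf T}w .$$

**Corollary 7.** *Under Assumption 3, every feasible point $(\tilde\pi,\tilde v,\tilde\lambda,\tilde\lambda')$ that minimizes $F$ satisfies*
$$F=J(\tilde v)=\min_{w\in\mathcal M}J(w),\qquad
\|v^*-v_{\tilde\pi}\|_{1,\alpha}\le\alpha^{\mathsf T}v^*+\min_{w\in\mathcal M}J(w).$$

*Proof.* Lemma 5 gives $J(\tilde v)\le F$ and $-\alpha^{\mathsf T}v_{\tilde\pi}\le F$. For $w\in\mathcal M$, apply Lemma 6 with $h=-l=\|e_w\|_\infty$. The resulting point shows that
$$F\le\frac{h-l}{1-\gamma}-\alpha^{\mathsf T}w+\frac l{1-\gamma}=J(w).$$
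Both claims follow. ∎

This recovers the optimality assertion of their Theorem 17. The loss estimate printed in that theorem has a different form, which we do not claim.

## 5. Discussion and Related Work

This section identifies what has been removed from the original proof and what has been borrowed, and then turns to complexity.

The closest work is that of Petrik and Zilberstein (2010), which also has a conference version (2009) and a journal version (2011). The comparison and numbering below refer to the 2010 text; we have not compared the proofs in the other two versions line by line. We know of no shorter proof in the later literature.

| Step | Petrik and Zilberstein (2010) | Here |
|---|---|---|
| The objective equals the residual | Three auxiliary programs, a dual program, and Lemmas 14–16 | Lemma 5 and Lemma 6 with $l=0$ |
| A greedy policy is optimal | A state-by-state exchange argument | The same feasible point |
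| The factor of two | Two more linear programs, Lemma 39, and Propositions 40–41 | Lemma 6 with $l=-h$ |
| The policy loss | A quoted bound for greedy policies (Theorem 7) | Proved in Lemma 5, for every feasible point |

Several ingredients are not new.

- The weights in our averaging step are the dual feasible solution in their Lemma 14. They also use constant shifts, and our final triangle inequality is their Proposition 42.
- Bounding the loss through (1) is classical; see Williams and Baird (1994) and the span bounds in Puterman (2005, Section 6.6).
- The vector $\lambda$ in Lemma 6 is the familiar action gap, or negative advantage.
- Petrik (2012) analyzes a related program by duality and exchange, and notes that a constant shift makes its bilinear term vanish.

The simplification comes from using the action gap as an explicit value of $\lambda$. That single choice establishes exactness, greediness, and the factor of two.

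The companion result of Petrik and Zilberstein is that minimizing the residual is hard. To state it, let $u_\pi=(I-\gamma P_\pi^{\mathsf T})^{-1}\alpha$ denote the state visitation frequencies of $\pi$. An instance lists the MDP and $\mathcal M$ explicitly with rational data. In part (d) it also lists weights $\bar u$ with $\bar u\ge u_\pi$ for all $\pi$.

**Theorem 8** (Petrik and Zilberstein, 2010, Section 7). *Fix rational $\gamma\in(0,1)$ and $\epsilon>0$. For each condition below, it is NP-complete to decide whether some $v\in\mathcal M$ satisfies it:*

- *(a) $v\in\mathcal K$ and $\|v-Lv\|_\infty<\epsilon$;*
- *(b) $\|v-Lv\|_\infty<\epsilon$;*
- *(c) $\|v-Lv\|_\infty-\|v^*-v\|_{1,\alpha}<\epsilon$;*
- *(d) $\|v-Lv\|_{1,\bar u}-\|v^*-v\|_{1,\alpha}<\epsilon$.*

*Problems (a), (b), and (d) stay NP-complete under Assumption 3.*

Problem (c) is trivial under Assumption 3, because its objective at $v=k\mathbf 1$ is $-\gamma k+O(1)$ as $k\to\infty$.

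The proof in the appendix keeps the clause states, literal states, and signed features of the original reduction, as well as its use of an extra state for (c). The change is that we bound the *difference* of two residuals. Constant shifts cancel in this difference, so Assumption 3 needs no second construction. For (d), Petrik and Zilberstein point out that their weights do not dominate $u_\pi$ and leave that case unproved. Our weights do dominate $u_\pi$.

Earlier, Patrascu et al. (2002) proved hardness of minimizing the Bellman error in factored MDPs. More recently, Lee and Yang (2026) studied the geometry and the stationary points of the squared Euclidean residual.

## 6. Conclusion and Future Work

The guarantees of the robust bilinear program follow from two facts. Every feasible point bounds its own policy loss, and every representable function whose residuals lie in an interval yields a feasible point whose cost is the length of that interval.

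The first fact does not require optimality, so it also applies to the feasible iterates of a local solver. Both arguments work one state at a time. They may therefore help with sampled programs, which we have not treated.

## Appendix A. Proof of NP-Completeness

*Proof of Theorem 8.*

**Membership in NP.** Compute $v^*$ in polynomial time by linear programming. Guess a deterministic greedy policy for $v$, the signs of the entries of $e_v$ and of $v^*-v$, and a state maximizing $|e_v|$. The functions $v\in\mathcal M$ consistent with the guess form a polyhedron of polynomial description, and this remains true after intersecting with $\mathcal K$. Each objective is affine on this polyhedron. Linear programming decides whether it takes a value below $\epsilon$.

**The reduction.** Take a 3SAT formula with $n$ variables and $m$ clauses. The MDP has a state for each clause $C$, a state for each of the $2n$ literals $\ell$, and a sink $z$. Transitions are deterministic:

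- From a clause, the three actions lead to its three literals, with reward $0$.
- From a literal, every action leads to $z$, with reward $1+\gamma$.
- From $z$, every action leads to $z$, with reward $2+\gamma$.

Let $\mathcal M$ be spanned by $\mathbf 1$ and one feature per variable. That feature equals $1$ on the positive literal, $-1$ on the negative literal, and $0$ elsewhere. Thus Assumption 3 holds, and the representable functions are
$$v(z)=v(C)=c,\qquad v(\ell)=c+y_\ell,\qquad\text{where } y_{\neg\ell}=-y_\ell .$$
In terms of the free parameter $d=(1-\gamma)c-2-\gamma$, the residuals are
$$e_v(z)=d,\qquad e_v(\ell)=d+1+y_\ell,\qquad e_v(C)=d+2+\gamma-\gamma\max_{\ell\in C}y_\ell .$$

Multiplying the rewards and $v$ by $t>0$ multiplies all four objectives by $t$, and preserves representability and transitive feasibility. It therefore suffices to separate satisfiable from unsatisfiable formulas at some explicit positive threshold.

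**Parts (a) and (b).** Suppose the formula is satisfiable. Put $y_\ell=1$ on true literals and $y_\ell=-1$ on false ones. Every residual is then $d$ or $d+2$. Taking $d=0$ gives $v\in\mathcal K$ with $\|e_v\|_\infty=2$, and taking $d=-1$ gives $\|e_v\|_\infty=1$.

Suppose it is unsatisfiable. For any $y$, the literals with $y_\ell>0$ can be made true simultaneously, so some clause $C_0$ contains none of them. Hence
$$e_v(C_0)-e_v(z)\ge2+\gamma .$$
It follows that $\|e_v\|_\infty\ge2+\gamma$ on $\mathcal K\cap\mathcal M$ and $\|e_v\|_\infty\ge1+\gamma/2$ on $\mathcal M$.

**Part (c).** Add an isolated absorbing state with reward zero. Extend every feature, including the formerly constant one, by zero to this state, and concentrate $\alpha$ there. Then $v$, $v^*$, and $e_v$ all vanish at the new state, so the objective equals that of (b).

**Part (d).** Use the MDP without the extra state and concentrate $\alpha$ on $z$. Every $u_\pi$ equals $1/(1-\gamma)$ at $z$ and zero elsewhere, so it is dominated by the weights
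$$\bar u(z)=\frac1{1-\gamma}+n+1,\qquad\bar u(\ell)=\frac12,\qquad\bar u(C)=\frac1m .$$
Since $|v^*(z)-v(z)|=|d|/(1-\gamma)$, the objective is
$$G=(n+1)|d|+\frac12\sum_\ell|e_v(\ell)|+\frac1m\sum_C|e_v(C)| .$$
The weights in the two sums total $n+1$. By the triangle inequality, replacing $d$ by $0$ does not increase $G$, so assume $d=0$. Each pair of opposite literals then contributes
$$\tfrac12\bigl(|1+y_\ell|+|1-y_\ell|\bigr)=\max\{1,|y_\ell|\}.$$

A satisfying assignment gives $G=n+2$. If there is none, put $Y=\max\{1,\max_\ell|y_\ell|\}$. The quantity $\max_{\ell\in C}y_\ell$ is at most $0$ for $C_0$ and at most $Y$ for the other clauses. Therefore
$$G\ge(n-1+Y)+\Bigl(2+\gamma-\gamma\,\frac{m-1}m\,Y\Bigr)\ge n+2+\frac\gamma m ,$$
because the middle expression increases with $Y$ and $Y\ge1$. ∎
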